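# Robust Tensor Decomposition at the Oracle Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a low-rank tensor $\mathcal W^*$ and a sparse gross corruption $\mathcal V^*$ from $M$ noisy linear measurements of their sum. For $N=n^K$ entries, Tucker rank $r$ and $s$ corruptions, Gu, Gui and Han bound both squared errors by $\sigma^2(rn^{K-1}+s\log N)/M$. We construct a nonadaptive random observation operator and a polynomial-time estimator whose squared errors are of order $\sigma^2rn/M$ for $\mathcal W^*$ and $\sigma^2s\log(eN/s)/M$ for $\mathcal V^*$. Each rate is optimal over all nonadaptive operators and all estimators, even when the other tensor is known. The result holds for $K\ge3$ and $\mu$-incoherent tensors with $(\mu r)^K\le n$, with no condition on signal strength or condition number. When only the fraction of corruptions in each slice is restricted, the tolerated fraction and the number of measurements are also of optimal order.

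## 1 Introduction

Multiway data such as videos and image collections are often close to a low-rank tensor, apart from some entries with very large errors. Gu, Gui and Han [1] modeled such data by

$$y_i=\langle\mathcal X_i,\mathcal W^*+\mathcal V^*\rangle+\epsilon_i,\qquad i=1,\dots,M,\tag{1}$$

where $\mathcal W^*$ has low Tucker rank, $\mathcal V^*$ is sparse with entries of arbitrary size, and the $\epsilon_i$ are independent $N(0,\sigma^2)$. Write $\mathfrak X(\mathcal T)=(\langle\mathcal X_i,\mathcal T\rangle)_i$. To compare operators we impose

$$\mathbb E\sum_i\|\mathcal X_i\|_F^2\le MN,\tag{2}$$

where $N$ is the number of entries. Equality holds for standard Gaussian measurements and for the identity operator $\sqrt N\,\mathrm{vec}(\cdot)$.

The main theorem of [1] bounds the errors of a convex program under a restricted eigenvalue assumption. For these two operators, with restricted eigenvalues of constant order, it gives

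$$\|\widehat{\mathcal W}-\mathcal W^*\|_F^2,\quad\|\widehat{\mathcal V}-\mathcal V^*\|_F^2\ \lesssim\ \frac{\sigma^2(rn^{K-1}+s\log N)}{M}.$$

Each tensor thus pays for the complexity of the other. Later work reduced $rn^{K-1}$ to $rn$ for strong, well-conditioned signals. However, when a constant fraction of the entries is corrupted, the corruption term remains of order at least $N$ and dominates.

We ask two questions about (1). (i) Can each tensor be estimated as accurately as if the other were known? (ii) Can this be done in polynomial time from the fewest possible measurements? We answer both positively by constructing a suitable operator. We also show that the answer to (i) is negative for the identity operator.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 gives the operator and the estimator, and Section 6 concludes. The appendices contain all proofs.

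## 2 Related Work

Cai, Li and Xia [2] analyzed a Riemannian method under the slice-wise sparsity model that we use. Shen and Xia [3] obtained a squared error quadratic in the corrupted fraction $\alpha$. Dong et al. [4] treated the noiseless problem. The table shows squared errors for $\mathcal W^*$ in units of $\sigma^2/M$, for bounded rank and incoherence and $s=\alpha N$.

| Work | Measurements | Error for $\mathcal W^*$ | Needs a strong, well-conditioned signal |
|---|---|---|---|
| [1] | $\gtrsim n^{K-1}$ | $n^{K-1}+\alpha N\log N$ | no |
| [2] | all entries | $n+\alpha N\log N$ | yes |
| [3] | all entries | $n+\alpha^2N$ | yes |
| Theorem 2 | $\gtrsim n+\alpha N\log(e/\alpha)$, designed | $n$ | no |

For matrices, Chen et al. [5] removed the corruption term when the corruptions have random locations and random signs. We allow arbitrary signs and arbitrary locations within the slice constraints. Tanner and Vary [6] studied compressed low-rank plus sparse matrices.

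For tensors without corruption, efficient recovery from Gaussian measurements appears to need about $n^{K/2}$ samples [7, 8]. Designed measurements avoid this barrier [9, 10, 11], and our first stage combines the Tucker sketch of [10] with alternating projections [12]. Thresholding within rows or slices comes from [13, 2], and a sparse error bound with damped dependence on the low-rank error also appears in [2]. Our incoherent projection uses the Fantope relaxation [14].

Subsampling has been used for robust decomposition in [15, 16]. We also draw on quantiles of random signed sums [17], geometric allocation of measurements over rounds [18], and Lepski's comparison of confidence levels [19]. The main new step is Lemma 3, which removes the corruption term from the low-rank error without logarithmic loss.

## 3 Notation and Background

Tensors lie in $\mathbb R^{n_1\times\cdots\times n_K}$ with $K\ge2$. Put $N=\prod_kn_k$, $N_k=N/n_k$ and $n=\min_kn_k$. Constants $c,C>0$ depend only on $K$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm.

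The mode-$k$ unfolding of $\mathcal T$ is $\mathcal T_{(k)}\in\mathbb R^{n_k\times N_k}$, and the index set of one of its rows is a *slice*. For an index set $S$, the tensor $\mathcal T_S$ equals $\mathcal T$ on $S$ and vanishes elsewhere. A projector with subscript $k$ acts on mode $k$. For a symmetric cone $\mathbb C$, let
$$\|\mathcal T\|_{\mathbb C}=\sup\{\langle\mathcal T,\mathcal Z\rangle:\mathcal Z\in\mathbb C,\ \|\mathcal Z\|\le1\}.$$

Fix an integer $r\ge1$ and $\mu\ge1$ with $\mu r\le n$. Let $\mathbb L_j$ be the set of tensors whose unfoldings all have rank at most $jr$. Let $\mathbb I_j\subset\mathbb L_j$ consist of those whose mode-$k$ column-space projector has diagonal entries at most $j\mu r/n_k$, for every $k$.

Fix $\alpha\le1$ and $s$ with $1\le\alpha N_k\le s\le\alpha N$ for all $k$. Let $\mathbb S$ be the set of tensors with at most $s$ nonzero entries in total and at most $\alpha|F|$ in each slice $F$. When $s=\alpha N$, only the slice constraints matter.

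Throughout, $\mathcal W^*\in\mathbb I_1$ and $\mathcal V^*\in\mathbb S$ are deterministic, $\mathcal T^*=\mathcal W^*+\mathcal V^*$, and $P_k^*$ is the mode-$k$ column-space projector of $\mathcal W^*$. The parameters $r,\mu,\alpha,s$ and $\sigma>0$ are known. Define

$$d=r^K+r\sum_kn_k,\qquad h=s\log\frac{eN}s,\qquad D=d+\alpha N\log\frac e\alpha,$$

$$b=(\mu r)^{K-1},\qquad\eta=\sqrt{\alpha b},\qquad\tau=\sigma/\sqrt M.$$

## 4 Main Results

The estimator has three stages, described in Section 5. Stage 1 computes a pilot pair $(\mathcal W^0,\mathcal V^0)$. Stages 2 and 3 refine it to $\widehat{\mathcal W}$ and $\widehat{\mathcal V}$.

### 4.1 Deterministic Bounds

We first show that a difference of incoherent tensors has little mass on a sparse set.

**Lemma 1.** *If $\mathcal W\in\mathbb I_2$ and $|S\cap F|\le\gamma|F|$ for every slice $F$, then*
$$\|(\mathcal W^*-\mathcal W)_S\|^2\le C\gamma b\,\|\mathcal W^*-\mathcal W\|^2.$$

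**Assumption 1.** *From $\mathbf y$ one can compute $z_0=\mathfrak A(\mathcal T^*)+e_0$ and $Z_k=\mathcal T^*_{(k)}\Omega_k+E_k$ for $k\le K$, where $\mathfrak A$ and $\Omega_k$ are known and satisfy:*

*(a) $|\langle\mathfrak A\mathcal T,\mathfrak A\mathcal T'\rangle-\langle\mathcal T,\mathcal T'\rangle|\le\delta\|\mathcal T\|\|\mathcal T'\|$ for $\mathcal T,\mathcal T'\in\mathbb L_3\cup(\mathbb S-\mathbb S)$;*

*(b) $\|\mathcal D_{(k)}\Omega_k\|\le2\|\mathcal D\|$ for $\mathcal D\in\mathbb S-\mathbb S$;*

*(c) $\|f^\top\Omega_k\|\ge\|f\|/2$ for $f$ in the row space of $\mathcal W^*_{(k)}$.*

Put $\xi_L=\|\mathfrak A^*e_0\|_{\mathbb L_1}+\sqrt r\max_k\|E_k\|_{\rm op}$ and $\xi_S=\|\mathfrak A^*e_0\|_{\mathbb S}$.

**Theorem 1.** *Under Assumption 1 with $\eta,\delta\le c$,*
$$\|\mathcal W^0-\mathcal W^*\|\le C(\xi_L+\xi_S+\tau),\qquad\|\mathcal V^0-\mathcal V^*\|\le C\big(\xi_S+(\eta+\delta)\xi_L+\tau\big).$$

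The identity operator satisfies the assumption with $\mathfrak A=I$, $\Omega_k=I$ and $\delta=0$. For equal sides, Theorem 1 then recovers the rate of [1, Theorem 3] for $\mathcal W^*$. For $\mathcal V^*$ it replaces $rn^{K-1}$ by $\eta^2rn^{K-1}\le srb$.

### 4.2 Noisy Tensor Decomposition

We now use the operator of Section 5. It depends only on the dimensions and on $r,\mu,\alpha,M$. It satisfies $\mathbb E\|\mathfrak X(\mathcal T)\|^2=M\|\mathcal T\|^2$, and hence (2).

**Lemma 2.** *Let $\eta\le c$ and $M\ge CD$. There is an event $\mathsf G$ of probability at least $1-n^{-10}$, determined by the Stage 1 operator, such that*
$$\mathbb E\big[\|\mathcal W^0-\mathcal W^*\|^2+\|\mathcal V^0-\mathcal V^*\|^2\,\big|\,\mathsf G\big]\le C\sigma^2D/M.$$

Stage 2 consists of rounds, each with a weight $w\le1$ and a depth $J\ge2$. A round contracts the low-rank error and is almost unaffected by the remaining corruption.

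**Lemma 3.** *Let $(\mu r)^K\le n$ and $\eta\le c$. Given fixed $\mathcal W\in\mathbb I_2$ and $\mathcal V\in\mathbb S$, one round returns $\mathcal W^+\in\mathbb I_2$ with*
$$\mathbb E\|\mathcal W^+-\mathcal W^*\|^2\le\frac14\|\mathcal W-\mathcal W^*\|^2+C\frac{\sigma^2d}{wM}+C\,16^{-J}\|\mathcal V-\mathcal V^*\|^2.$$

These lemmas lead to the main result.

**Theorem 2.** *Let $K\ge3$ and $(\mu r)^K\le n$, and suppose that*
$$\alpha\le\frac{c}{(\mu r)^{K-1}},\qquad M\ge C\Big(d+\alpha N\log\frac e\alpha\Big).$$
*Then for every $\mathcal W^*\in\mathbb I_1$ and $\mathcal V^*\in\mathbb S$, with $\mathsf G$ as in Lemma 2,*
$$\mathbb E\big[\|\widehat{\mathcal W}-\mathcal W^*\|^2\,\big|\,\mathsf G\big]\le C\,\frac{\sigma^2d}{M},\qquad\mathbb E\big[\|\widehat{\mathcal V}-\mathcal V^*\|^2\,\big|\,\mathsf G\big]\le C\,\frac{\sigma^2s\log(eN/s)}{M}.$$

The first bound does not involve the corruption, and the second does not involve the rank. Neither depends on $\mu$, the singular values of $\mathcal W^*$, or the size of the entries of $\mathcal V^*$.

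### 4.3 Lower Bounds

**Theorem 3.** *Let $\mu>1$. Take any estimator and any operator, possibly random, that is independent of the noise and satisfies (2). For some $\mathcal W^*\in\mathbb I_1$, with $\mathcal V^*=0$,*
$$\mathbb P\Big\{\|\widehat{\mathcal W}-\mathcal W^*\|^2\ge\tfrac{\sigma^2}{16}\big(e^{cd/M}-1\big)\Big\}\ge\tfrac1{25}.$$
*For some $\mathcal V^*\in\mathbb S$, with $\mathcal W^*=0$, the same holds for $\|\widehat{\mathcal V}-\mathcal V^*\|^2$ with $h$ in place of $d$.*

Since $e^x-1\ge x$, both rates in Theorem 2 are optimal. The exponential growth shows that attaining them requires $M\gtrsim d+h$, which is the sample size of Theorem 2 when $s\asymp\alpha N$.

The next statement shows that the corruption level is optimal, and that neither the assumption of [1] nor the identity operator can give Theorem 2.

**Proposition 1.**

*(i) If $\alpha\ge\min\{1,2^{K-1}/b\}$, two different pairs in $\mathbb I_1\times\mathbb S$ have the same sum.*

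*(ii) Let all sides equal $n$. For any random operator there is $\mathcal W^*\in\mathbb I_1$ for which Assumption 1 of [1] holds with probability at most $2M/(rn^{K-1})$.*

*(iii) Let all sides equal $n$, let $\alpha$ be fixed, $s=\alpha N$, and $n$ large. Under the identity operator, every estimator has $\|\widehat{\mathcal W}-\mathcal W^*\|^2\ge\sigma^2\alpha n^{K/2}/(16M)$ with probability at least $1/4$ for some pair in $\mathbb I_1\times\mathbb S$.*

## 5 Algorithm

**Blocks.** A *block* is a random linear map $\mathfrak B$ into $\mathbb R^m$ with $\mathbb E\|\mathfrak B\mathcal T\|^2=\|\mathcal T\|^2$. To observe it with *weight* $w$, we include each row of $\sqrt m\,\mathfrak B$ in the operator $\lceil wM/m\rceil$ times, average the repeats, and divide by $\sqrt m$. This uses at most $wM+m$ measurements. It yields $\mathfrak B\mathcal T^*$ plus independent Gaussian noise of known variance at most $\sigma^2/(wM)$.

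All blocks are independent and drawn in advance. Unused measurements are filled with standard Gaussian tensors. A *Gaussian block* has independent $N(0,1/m)$ entries. Put $w_0=1/(10K+8)$.

**Incoherent projector.** For a matrix $Z$ with $n_k$ rows, find a feasible $X$ that solves, to additive accuracy $\tau^2$,
$$\min\ \langle I-X,ZZ^\top\rangle\quad\text{subject to}\quad0\preceq X\preceq I,\quad\operatorname{tr}X\le r,\quad X_{ii}\le\mu r/n_k.$$
Let $\Pi_k(Z)$ be the projector onto the eigenvectors of $X$ with eigenvalue at least $1/2$.

**Thresholding.** To compute $\Gamma(\mathcal Z)\in\mathbb S$, scan the entries of $\mathcal Z$ in decreasing magnitude. Keep each entry unless doing so would exceed a cardinality constraint of $\mathbb S$.

**Stage 1.** Observe a Gaussian block $\mathfrak A$ with $\lceil CD\rceil$ rows. For each $k$, observe $\mathcal T\mapsto\mathcal T_{(k)}\Omega_k$, where $\Omega_k$ has $m_k=\lceil CD/n_k\rceil$ columns and independent $N(0,1/m_k)$ entries. Each block has weight $w_0$. Start from $\mathcal V=0$ and repeat the following steps $1+\lceil\log_2(1/\eta+\|\mathfrak A^*z_0\|/\tau)\rceil$ times.

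1. Let $P_k$ project onto the top $r$ left singular vectors of $Z_k-\mathcal V_{(k)}\Omega_k$.
2. Let $\mathcal Z$ minimize $\|z_0-\mathfrak A(\mathcal Z+\mathcal V)\|$ over the range of $P_1\cdots P_K$.
3. Set $\mathcal W=Q_1\cdots Q_K\mathcal Z$, where $Q_k=\Pi_k(\mathcal Z_{(k)})$.
4. Replace $\mathcal V$ by $\Gamma\big(\mathcal V+\mathfrak A^*(z_0-\mathfrak A(\mathcal W+\mathcal V))\big)$.

The last pair is $(\mathcal W^0,\mathcal V^0)$.

**Stage 2.** This stage uses measurements so sparse that only $O(d)$ of those entering each update meet a corrupted entry, on average. Clipping limits the damage they can do.

A *$q$-probe* on an index set $F$ is
$$x=\sqrt{|F|/q}\,\sum_{l=1}^q\varsigma_l\,\mathbf e_{\omega_l},$$
with independent uniform locations $\omega_l\in F$ and signs $\varsigma_l$. A *$(q,p)$-sketch* in mode $k$ is the block $\mathcal T\mapsto\mathcal T_{(k)}\Omega$, where the columns of $\sqrt p\,\Omega$ are $p$ independent $q$-probes.

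A round takes $(\mathcal W,\mathcal V)$ and subtracts their contribution from its observations. After multiplication by $\sqrt p$, each entry of a sketch is then a *reading*
$$y=\langle x,\mathcal R_F\rangle+g,\qquad\mathcal R=\mathcal T^*-\mathcal W-\mathcal V,\qquad g\sim N(0,v^2),$$
on a slice $F$, with $v$ known. Let $\theta\le1/3$ be a small constant depending on $K$, and let $C_1$ be large depending on $\theta$. Assume $\eta\le\theta^3$ and put
$$\gamma=\theta^2/b,\qquad q_0=\lceil1/\gamma\rceil,\qquad q=\lfloor\theta^6/\eta^2\rfloor,\qquad p=\lceil C_1r(1+b/q)\rceil.$$

1. *Scales.* For each mode and each $\ell\le J$, observe a $(q_0,p_\ell)$-sketch with weight $2^{-\ell}w$, where $p_\ell=5\lceil10\log(16^\ell/\theta^2)\rceil$. Let $t_{F,\ell}$ be $\sqrt{q_0/|F|}$ times the $(p_\ell/5)$-th largest absolute reading on $F$. Set $t_F=\min_\ell t_{F,\ell}$ and $\mathcal H_\omega=\max_{F\ni\omega}t_F$. In the next two steps, a reading $y$ from a $q'$-probe is replaced by its projection $\tilde y$ onto $[-\lambda,\lambda]$, where
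$$\lambda^2=\theta^{-2}\Big(v^2+\frac{|F|}{q'}\sum_{l\le q'}\mathcal H_{\omega_l}^2\Big).$$
2. *Subspaces.* For each $k$, observe a $(q,p)$-sketch $\Omega$ with weight $w$. Let $Y$ be $\mathcal W_{(k)}\Omega$ plus $p^{-1/2}$ times the matrix of clipped readings. Let $Y_r$ be its best rank-$r$ approximation, and set $Q_k=\Pi_k([\,Y_r,\ \sqrt\theta\,\mathcal W_{(k)}\,])$.
3. *Core.* Take $m=\lceil(2\mu r)^K/\theta\rceil$ independent $1$-probes $x_j$ on the whole index set. Observe $\mathcal T\mapsto m^{-1/2}(\langle x_j,\mathcal T\rangle)_j$ with weight $w$, and rescale by $\sqrt m$ to get readings. Return
$$\mathcal W^+=Q_1\cdots Q_K\Big(\mathcal W+\frac1m\sum_j\tilde y_jx_j\Big).$$

Starting from $\mathcal W^0$ and keeping $\mathcal V=\mathcal V^0$, run $J=2+\lceil\log_4(D/d)\rceil$ rounds of depth $J$. Round $j$ has weight $2^{j-J}w_0$. The output is $\widehat{\mathcal W}$.

**Stage 3.** Observe a Gaussian block $\mathfrak B$ with $\lceil D\rceil$ rows and weight $w_0$, obtaining $z$. Return
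$$\widehat{\mathcal V}=\Gamma\big(\mathcal V^0+\mathfrak B^*(z-\mathfrak B(\widehat{\mathcal W}+\mathcal V^0))\big).$$

The feasible set of each semidefinite program contains a ball of radius $1/(2n_k^2)$ around $I/(2n_k)$, so the ellipsoid method applies. The total number of arithmetic operations and SVDs is polynomial in $N$, $M$ and the logarithm of the input magnitude relative to $\tau$.

## 6 Conclusions

With a suitable operator, model (1) allows each of the two tensors to be estimated at its oracle rate in polynomial time. The operator must be chosen by the statistician, and the corruption must not depend on its random draw. For $K=2$ or $(\mu r)^K>n$ we prove only the joint rate of Lemma 2, which is optimal for the sum of the errors when $s\asymp\alpha N$. Whether the two rates separate at all ranks remains open.

## A Standard Facts

**(F1)** Let $U$ be a symmetric subset of the unit ball. Put $\varpi^2=\mathbb E\sup_{x\in U}\langle g,x\rangle^2$ for a standard Gaussian $g$. If $\delta\le1$ and $m\ge C\delta^{-2}(\varpi^2+u)$, then with probability at least $1-2e^{-u}$ a Gaussian block with $m$ rows preserves all inner products in $U$ up to $\delta$. This is the matrix deviation inequality [20, §9.1] for $U+U$, followed by polarization.

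One has $\varpi^2\le j$ for a $j$-dimensional subspace, and $\varpi^2\le Cj\log(eN'/j)$ for $j$-sparse vectors in $\mathbb R^{N'}$. For $\mathbb L_3$, Dudley's inequality and the covering bound $(C/\varepsilon)^{Cd}$ of [21] give $\varpi^2\le Cd$.

**(F2)** Let an $m\times m'$ matrix $G$ have independent symmetric entries, each dominated in absolute value by an $N(0,\nu^2)$ variable. Then $\mathbb E\|G\|_{\rm op}^2\le C\nu^2(m+m')$ [20, §4.4].

**(F3)** Let $z_1,\dots,z_p$ be i.i.d. isotropic vectors in $\mathbb R^j$ with $\mathbb E\langle z_1,f\rangle^4\le\kappa\|f\|^4$ for all $f$. If $p\ge C\kappa(j+\log(2/\theta))$, then $p^{-1}\sum_iz_iz_i^\top\succeq I/4$ with probability at least $1-\theta$ [22].

**(F4)** If $Y=L+G+H$ and $\operatorname{rank}L\le r$, then $\|Y_r-L\|\le2\sqrt{2r}\|G\|_{\rm op}+2\|H\|$. Indeed, optimality of $Y_r$ gives $\|Y_r-L\|^2\le2\langle G+H,Y_r-L\rangle$.

## B Proofs for Stage 1

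**Proof of Lemma 1.** Split $\Delta=\mathcal W^*-\mathcal W$ into the orthogonal pieces $\Delta_0=P_1^*\cdots P_K^*\Delta$ and
$$\Delta_k=P_1^*\cdots P_{k-1}^*(I-P_k^*)\Delta=-P_1^*\cdots P_{k-1}^*(I-P_k^*)\mathcal W.$$
In every mode $j\ne k$, the piece $\Delta_k$ is fixed by a projector with diagonal at most $2\mu r/n_j$. This is $P_j^*$ for $j<k$ and the projector of $\mathcal W$ for $j>k$. Each row $f$ of $(\Delta_k)_{(k)}$ lies in the range of their Kronecker product, so $\|f\|_\infty^2\le2^{K-1}b\|f\|^2/N_k$. Hence $\|(\Delta_k)_S\|^2\le2^{K-1}\gamma b\|\Delta_k\|^2$. The same holds for $\Delta_0$, and Cauchy–Schwarz finishes the proof. ∎

**The projector.** Let $Q=\Pi_k(Z)$. Since $Q\preceq2X$, its rank is at most $2r$ and its diagonal is at most $2\mu r/n_k$. Since $I-Q\preceq2(I-X)$ and $P_k^*$ is feasible,

$$\|(I-Q)Z\|^2\le2\|(I-P_k^*)Z\|^2+2\tau^2.\tag{3}$$

We will often use $\|(I-Q_1\cdots Q_K)\mathcal T\|^2\le\sum_k\|(I-Q_k)\mathcal T\|^2$.

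**The thresholding.** We claim that

$$\|\Gamma(\mathcal V^*+\mathcal E)-\mathcal V^*\|\le C\|\mathcal E\|_{\mathbb S}.\tag{4}$$

Let $\mathcal Z=\mathcal V^*+\mathcal E$, let $\hat S$ be the kept set, and let $S^*=\operatorname{supp}\mathcal V^*$. Assign each index in $S^*\setminus\hat S$ to a constraint set $F$, either a slice or the whole index set, that was full when the index was scanned.

Such an $F$ contains at least as many points of $\hat S\setminus S^*$ as of $S^*\setminus\hat S$. Its kept entries are at least as large as the entries assigned to it. Each index lies in $K+1$ constraint sets, so
$$\|\mathcal Z_{S^*\setminus\hat S}\|^2\le(K+1)\|\mathcal Z_{\hat S\setminus S^*}\|^2\le(K+1)\|\mathcal E\|_{\mathbb S}^2.$$
Now (4) follows from $\Gamma(\mathcal Z)-\mathcal V^*=\mathcal E_{\hat S}+(\mathcal E-\mathcal Z)_{S^*\setminus\hat S}$.

**Proof of Theorem 1.** Consider one iteration and let $\mathcal D=\mathcal V^*-\mathcal V$. The matrix in step 1 is $\mathcal W^*_{(k)}\Omega_k+E_k+\mathcal D_{(k)}\Omega_k$. By (c), (F4) and (b),
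$$\|(I-P_k)\mathcal W^*\|\le2\|(I-P_k)\mathcal W^*_{(k)}\Omega_k\|\le C(\|\mathcal D\|+\xi_L).$$
Thus $\mathcal U=\mathcal W^*-P_1\cdots P_K\mathcal W^*\in\mathbb L_2$ satisfies the same bound. For $\mathcal U'=\mathcal Z-P_1\cdots P_K\mathcal W^*\in\mathbb L_1$, the normal equations give
$$\|\mathfrak A\mathcal U'\|^2=\langle\mathfrak A\mathcal U',\mathfrak A(\mathcal U+\mathcal D)+e_0\rangle.$$
By (a), $(1-\delta)\|\mathcal U'\|\le(1+\delta)(\|\mathcal U\|+\|\mathcal D\|)+\xi_L$. Since $\mathcal Z-\mathcal W^*=\mathcal U'-\mathcal U$, inequality (3) shows that $\mathcal W\in\mathbb I_2$ satisfies

$$\|\mathcal W-\mathcal W^*\|\le C(\|\mathcal D\|+\xi_L+\tau).\tag{5}$$

Put $\Delta=\mathcal W^*-\mathcal W$. The argument of $\Gamma$ in step 4 is
$$\mathcal V^*+\Delta+(\mathfrak A^*\mathfrak A-I)(\Delta+\mathcal D)+\mathfrak A^*e_0.$$
By (4), Lemma 1, (a) and (5), the new sparse error is at most $C(\eta+\delta)(\|\mathcal D\|+\xi_L+\tau)+C\xi_S$. For small $c$, the sparse error after $i$ iterations is therefore at most

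$$2^{-i}\|\mathcal V^*\|+C\xi_S+C(\eta+\delta)(\xi_L+\tau).\tag{6}$$

It remains to bound $a=\|\mathcal W^*\|+\|\mathcal V^*\|$. Lemma 1 with $\mathcal W=0$ gives $|\langle\mathcal W^*,\mathcal V^*\rangle|\le\frac12\|\mathcal W^*\|\|\mathcal V^*\|$, so $\|\mathcal T^*\|^2\ge a^2/4$. For $\delta\le1/8$,
$$a^2/8\le\|\mathfrak A\mathcal T^*\|^2=\langle\mathfrak A^*(z_0-e_0),\mathcal T^*\rangle\le a(\|\mathfrak A^*z_0\|+\xi_L+\xi_S).$$
In the last two iterations, the first term of (6) is thus at most $8\tau+8\eta(\xi_L+\xi_S)$. Inequalities (5) and (6) give the theorem. ∎

**Proof of Lemma 2.** Let $\mathsf G$ be the event that Assumption 1 holds with $\delta=c$. For $\mathcal D\in\mathbb S-\mathbb S$, each row of $\mathcal D_{(k)}$ is $2\alpha N_k$-sparse. Also,
$$D/n_k\ge r+\alpha N_k\log(e/\alpha)\ge\log(en).$$
Apply (F1) with $u=C\log(en)$ to each of (a), (b) and (c). This gives $\mathbb P(\mathsf G)\ge1-n^{-10}$.

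On $\mathsf G$, both $\xi_S$ and $\|\mathfrak A^*e_0\|_{\mathbb L_1}$ are at most $2\|e_0\|$. The noise is independent of $\mathsf G$, and $\mathbb E\|e_0\|^2\le C\sigma^2D/M$. By (F2), $r\,\mathbb E\|E_k\|_{\rm op}^2\le Cr(n_k+m_k)\sigma^2/M\le C\sigma^2D/M$. Now apply Theorem 1. ∎

## C Proof of Lemma 3

In this appendix $C$ is independent of $\theta$, while $C_\theta$ may depend on it. Put
$$\Delta=\mathcal W^*-\mathcal W,\quad\mathcal D=\mathcal V^*-\mathcal V,\quad\nu^2=\frac{\sigma^2}{wM},\quad\zeta=d\nu^2+16^{-J}\|\mathcal D\|^2.$$
Then $\mathcal R=\Delta+\mathcal D$ and $\tau^2\le\zeta$. The set $S=\operatorname{supp}\mathcal D$ occupies at most a fraction $2\alpha$ of every slice. The parameters satisfy $q\ge1$ and $\alpha q\le\theta^4\gamma$.

**Step 1: the scales.** Let $\Theta=\sum_F|F|t_F^2$, summed over all slices, and let $B=\{\omega:|\Delta_\omega|>\mathcal H_\omega\}$. We show that

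$$\mathbb E\|\Delta_B\|^2\le C\theta^2\|\Delta\|^2,\qquad\gamma\,\mathbb E\Theta\le C\|\Delta\|^2+C_\theta\zeta.\tag{7}$$

Fix a slice $F$. Let $t_F^*$ be the $\lceil\gamma|F|\rceil$-th largest magnitude of $\Delta_{S^c}$ on $F$. The level-$\ell$ readings on $F$, multiplied by $\sqrt{q_0/|F|}$, are independent copies of
$$u=\sum_{l\le q_0}\varsigma_l\mathcal R_{\omega_l}+g',\qquad\operatorname{Var}g'\le\frac{q_0}{|F|}\,p_\ell2^\ell\nu^2.$$

With probability at least $1-e^{-1}$, some location has $|\mathcal R_{\omega_l}|\ge t_F^*$. Given everything else, one of the two signs at that location makes $|u|\ge t_F^*$. Hence $\mathbb P(|u|\ge t_F^*)\ge0.3$.

The probe meets $S$ with probability at most $2\alpha q_0\le4\theta^4\le1/20$. Applying Markov's inequality to the sum with $\Delta$ in place of $\mathcal R$, we get
$$\mathbb P(u^2>A_\ell)\le0.1,\qquad A_\ell=\frac{20q_0}{|F|}\big(\|\Delta_F\|^2+p_\ell2^\ell\nu^2\big).$$
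By Hoeffding's inequality, each of the events $\{t_{F,\ell}<t_F^*\}$ and $\{t_{F,\ell}^2>A_\ell\}$ has probability at most $e^{-p_\ell/50}\le\theta^216^{-\ell}$.

The set $B_0=\{\omega:|\Delta_\omega|>\max_{F\ni\omega}t_F^*\}$ occupies at most a fraction $\gamma+2\alpha\le3\gamma$ of every slice. Lemma 1 gives $\|\Delta_{B_0}\|^2\le C\theta^2\|\Delta\|^2$. An index outside $B_0$ lies in $B$ only if $t_F<t_F^*$ for one of its $K$ slices, which has probability at most $K\theta^2$. This proves the first part of (7).

For the second part, consider the first level with $t_{F,\ell}^2\le A_\ell$. It equals $\ell$ with probability at most $16^{1-\ell}$. If no such level exists, use $t_F\le t_{F,1}$ and the independence of levels $1$ and $J$. This gives
$$\mathbb Et_F^2\le\sum_{\ell\le J}16^{1-\ell}A_\ell+16^{-J}\,\mathbb Et_{F,1}^2.$$
Now $t_{F,1}^2$ is at most five times the empirical mean of $u^2$, so $\mathbb Et_{F,1}^2\le5q_0(\|\mathcal R_F\|^2+2p_1\nu^2)/|F|$. Therefore
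$$\gamma|F|\,\mathbb Et_F^2\le C\|\Delta_F\|^2+C16^{-J}\|\mathcal D_F\|^2+C_\theta\nu^2.$$
Summing over the at most $d$ slices proves (7).

**Step 2: clipping.** Condition on $\mathcal H$. Consider a reading from a $q'$-probe $x$ with $q'\le q$, on a set $F$ that is a slice or the whole index set. Let $\psi$ be the projection onto $[-\lambda,\lambda]$, and define $\rho_F$ by

$$\tilde y=\langle x,\Delta_F\rangle+\psi(g)+\rho_F.\tag{8}$$

Put $u_1=\langle x,\Delta_{F\setminus B}\rangle$ and $u_2=\langle x,\Delta_{F\cap B}\rangle$. Since $\psi$ is nondecreasing and $1$-Lipschitz,
$$|\rho_F|\le2\lambda\,\mathbf 1\{\text{some }\omega_l\in S\}+|u_2|+|u_1|\,\mathbf 1\{|u_1|+|g|>\lambda\}.$$

For the first term, a union bound over $l$ and independence of the locations give
$$\mathbb E\big[\lambda^2\mathbf 1\{\text{some }\omega_l\in S\}\big]\le\theta^{-2}\big(2\alpha q'(v^2+\|\mathcal H_F\|^2)+\|\mathcal H_{F\cap S}\|^2\big).$$
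For the second, $\mathbb Eu_2^2=\|\Delta_{F\cap B}\|^2$.

For the third, condition on the locations. Then $u_1$ is a Rademacher sum whose variance $\varphi^2$ satisfies $\varphi^2+v^2\le\theta^2\lambda^2$, because $|\Delta|\le\mathcal H$ outside $B$. Hence
$$\mathbb E\big[u_1^2\,\mathbf 1\{|u_1|+|g|>\lambda\}\big]\le2\lambda^{-2}\,\mathbb E[u_1^4+u_1^2g^2]\le6\theta^2\varphi^2.$$
The mean of $\varphi^2$ over the locations is at most $\|\Delta_F\|^2$.

Now let $F$ run over a partition $\mathcal F$, which is either the set of mode-$k$ slices or the trivial partition. We have $\|\mathcal H\|^2\le\Theta$ and $\|\mathcal H_S\|^2\le2\alpha\Theta$. Averaging over $\mathcal H$ and using (7) with $\alpha q\le\theta^4\gamma$, we obtain

$$\sum_{F\in\mathcal F}\mathbb E\rho_F^2\le C\theta^2\|\Delta\|^2+C_\theta\big(\zeta+\alpha q'|\mathcal F|v^2\big).\tag{9}$$

**Step 3: the subspaces.** By (8), $Y=\mathcal W^*_{(k)}\Omega+G+H$, where $G$ has entries $\psi(g)/\sqrt p$ and $H$ has entries $\rho_F/\sqrt p$. Here $v^2\le p\nu^2$, so
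$$\alpha qn_kv^2\le C_\theta\,\alpha(q+b)\,rn_k\nu^2\le C_\theta d\nu^2.$$
Thus (9) gives $\mathbb E\|H\|^2\le C\theta^2\|\Delta\|^2+C_\theta\zeta$.

Given the probes and $\mathcal H$, fact (F2) applies to $G$. Also $p\le C_\theta rb\le C_\theta n$, because $rb\le(\mu r)^K$. By (F4), the error $\chi=\|Y_r-\mathcal W^*_{(k)}\Omega\|$ satisfies

$$\mathbb E\chi^2\le C\theta^2\|\Delta\|^2+C_\theta\zeta.\tag{10}$$

By (3),

$$\|(I-Q_k)Y_r\|^2+\theta\|(I-Q_k)\mathcal W\|^2\le2(\chi^2+\theta\|\Delta\|^2+\tau^2).\tag{11}$$

A unit vector $f$ in the row space of $\mathcal W^*_{(k)}$ has $\|f\|_\infty^2\le b/N_k$. A $q$-probe $x$ is isotropic, and
$$\mathbb E\langle x,f\rangle^4\le3+N_k\|f\|_4^4/q\le3+b/q.$$
By (F3) with $C_1$ large, with probability at least $1-\theta$ we have $\|f^\top\Omega\|\ge1/2$ for all such $f$. On this event, the first term of (11) gives
$$\|(I-Q_k)\mathcal W^*\|^2\le C(\chi^2+\theta\|\Delta\|^2+\tau^2).$$
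On the complement, the second term of (11) gives the bound $C\|\Delta\|^2+C(\chi^2+\tau^2)/\theta$. Together with (10), these yield

$$\mathbb E\|(I-Q_k)\mathcal W^*\|^2\le C\theta\|\Delta\|^2+C_\theta\zeta.\tag{12}$$

**Step 4: the core.** Let $Q=Q_1\cdots Q_K$. Then $\mathcal W^+\in\mathbb I_2$ and
$$\mathcal W^+-\mathcal W^*=Q\Big(\frac1m\sum_j\tilde y_jx_j-\Delta\Big)-(I-Q)\mathcal W^*.$$
Condition on $Q$ and $\mathcal H$. The summands are then i.i.d. By (8) and the symmetry of $g$, their mean is $\Delta+\mathbb E[\rho x]$. Isotropy gives $\|\mathbb E[\rho x]\|^2\le\mathbb E\rho^2$.

A $1$-probe satisfies $\|Qx\|^2\le(2\mu r)^K\le\theta m$. The conditional mean square of the first term is therefore at most
$$\mathbb E\rho^2+\theta\,\mathbb E\tilde y^2\le\mathbb E\rho^2+3\theta\big(\|\Delta\|^2+v^2+\mathbb E\rho^2\big).$$
Here $v^2\le m\nu^2\le C_\theta d\nu^2$. Applying (9) with the trivial partition, and then (12), gives
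$$\mathbb E\|\mathcal W^+-\mathcal W^*\|^2\le C\theta\|\Delta\|^2+C_\theta\zeta.$$
Choose $\theta$ with $C\theta\le1/4$. ∎

## D Proof of Theorem 2

**Number of measurements.** A round of weight $w$ has total block weight at most $(2K+1)w$. All weights therefore sum to at most $(5K+4)w_0=1/2$. It remains to show that the blocks have at most $CD$ rows in total.

Stages 1 and 3 have at most $CD$ rows. Since $b/q\le C\alpha b^2$, Stage 2 has at most
$$CJ^3d+CJ\alpha rb^2\sum_kn_k$$
rows. The definition of $J$ gives $J^3d\le CD$. For every $k$ we have $D/d\le1+N_k$, so $J\le C\log(eN_k)$. Since $K\ge3$,
$$rb^2\le(\mu r)^{2K-1}\le n^{2-1/K}\le N_k^{1-1/(2K)}.$$
Thus $Jrb^2\le CN_k$, and the second term is at most $C\alpha N\le CD$.

**The low-rank tensor.** From here on, expectations are conditional on $\mathsf G$. Each round is independent of the earlier ones, so Lemmas 2 and 3 give
$$\mathbb E\|\widehat{\mathcal W}-\mathcal W^*\|^2\le C4^{-J}\frac{\sigma^2D}M+C\sum_{j=1}^J4^{j-J}\,2^{J-j}\frac{\sigma^2d}M\le C\frac{\sigma^2d}M.$$

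**The sparse tensor.** Put $\mathcal R=\mathcal T^*-\widehat{\mathcal W}-\mathcal V^0$ and $u=z-\mathfrak B(\widehat{\mathcal W}+\mathcal V^0)=\mathfrak B\mathcal R+e$. Here $\mathfrak B$ has $m=\lceil D\rceil$ rows, and $e$ has entries of variance $\nu^2\le C\sigma^2/M$. By (4) and Lemma 1,
$$\|\widehat{\mathcal V}-\mathcal V^*\|\le C\eta\|\widehat{\mathcal W}-\mathcal W^*\|+C\|\mathfrak B^*u-\mathcal R\|_{\mathbb S}.$$

Condition on $\mathcal R$ and write $\mathcal R=\|\mathcal R\|\mathcal U$ with $\|\mathcal U\|=1$. The component of $\mathfrak B^*u$ along $\mathcal U$ has mean $\|\mathcal R\|$ and variance $2\|\mathcal R\|^2/m+\nu^2$. Given $u$, the orthogonal component is $\|u\|/\sqrt m$ times a standard Gaussian on $\mathcal U^\perp$. By Jensen's inequality and (F1), that Gaussian has mean squared $\mathbb S$-norm at most $Ch$. Hence
$$\mathbb E\|\mathfrak B^*u-\mathcal R\|_{\mathbb S}^2\le Ch\big(\mathbb E\|\mathcal R\|^2/m+\nu^2\big)\le C\sigma^2h/M.$$

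Finally, $rb\le n$ and $K\ge3$ give
$$\eta^2d\le C\alpha n\max_kn_k\le C\alpha\max_kN_k\le Cs\le Ch.$$
This proves the second bound. ∎

## E Proofs of the Lower Bounds

Let $\pi$ apply independent uniform signed permutations to the modes. It preserves $\mathbb I_1$ and $\mathbb S$, and $\pi\mathcal T$ has second-moment matrix $\|\mathcal T\|^2I/N$.

By the Schur–Horn theorem, there are $U_k\in\mathbb R^{n_k\times r}$ with orthonormal columns $u_{k,j}$ and equal row norms. Put $\mathcal W_\circ=r^{-1/2}\sum_ju_{1,j}\otimes\cdots\otimes u_{K,j}\in\mathbb I_1$.

**Proof of Theorem 3.** We use the channel capacity argument, as in [23]. Let $\mathcal T_1,\dots,\mathcal T_L$, with $L\ge2$, lie in the unit ball and have pairwise distances at least $1/2$. Put $a^2=\sigma^2(L^{1/M}-1)$. Suppose that, for some $\mathcal T_0$, every $\mathcal T_0+a\mathcal T_j$ belongs to the class in question.

By (2), some fixed $\pi$ satisfies $L^{-1}\sum_j\mathbb E\|\mathfrak X(\pi\mathcal T_j)\|^2\le M$. Take the signal to be $\pi(\mathcal T_0+a\mathcal T_j)$ with $j$ uniform. The capacity of the Gaussian channel and Jensen's inequality give
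$$I(j;\mathbf y\mid\mathfrak X)\le\tfrac M2\log(1+a^2/\sigma^2)=\tfrac12\log L.$$
By Fano's inequality, the error probability $p_e$ of any test satisfies $H_2(p_e)\ge(\frac12-p_e)\log L$, where $H_2$ is the binary entropy. This forces $p_e\ge1/25$. So, for some $j$, the estimation error is at least $a/4$ with probability at least $1/25$.

It remains to find such families with $\log L\ge cd$ and with $\log L\ge ch$. By volume comparison, a subspace of dimension $\ell$ contains a separated family with $L\ge2^\ell$.

*The low-rank class.* The tensor product of the column spaces of the $U_k$ has dimension $r^K$ and lies in $\mathbb I_1$. Next, the tensors whose mode-$k$ row space lies in that of $\mathcal W_\circ$ form a subspace of dimension $rn_k$. Add $\Lambda\mathcal W_\circ$ to a bounded subset of it. The other column spaces stay inside those of the $U_j$, and the mode-$k$ projector tends to $U_kU_k^\top$ as $\Lambda\to\infty$. Since $\mu>1$, the shifted set lies in $\mathbb I_1$ for large $\Lambda$. One of these $K+1$ subspaces has dimension at least $d/(K+1)$.

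*The sparse class.* Put $s'=\lceil s/(8K)\rceil$ and build a support of size $s'$ one index at a time. Before each choice, fewer than $\alpha N/(8K)$ indices have been taken. A full slice $F$ contains at least $\alpha|F|/2$ of them, so full slices cover at most $N/4$ indices. At least $N/2$ choices remain, which gives at least $(N/2s')^{s'}$ admissible supports.

Each support shares $s'/2$ or more points with at most $2^{s'}(2eN/s')^{s'/2}$ supports. Greedy selection therefore gives at least $(N/(32es'))^{s'/2}$ normalized indicator tensors with pairwise distances at least $1$. If $N/s'\ge(32e)^2$, then $\log L\ge ch$. Otherwise $h\le Cs'$, and we use the subspace of tensors carried by one admissible support. ∎

**Proof of Proposition 1.** (i) Choose $A_k\subset[n_k]$ of size $\lceil n_k/(\mu r)\rceil$. The indicator of $A_1\times\cdots\times A_K$ lies in $\mathbb I_1$, and so does the tensor obtained by negating one nonzero mode-$1$ slice. Their difference occupies at most a fraction $\min\{1,2^{K-1}/b\}$ of every slice. It has at most $\alpha N_1\le s$ nonzero entries, so it lies in $\mathbb S$.

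(ii) The argument is in the spirit of [7]. The assumption of [1] fails if $\ker\mathfrak X$ contains a nonzero $\Delta$ with $\sum_k\|\Delta_k''\|_{S_1}\le3\sum_k\|\Delta_k'\|_{S_1}$. Here $\|\cdot\|_{S_1}$ is the nuclear norm, $\Delta_k''$ is the part of $\Delta_{(k)}$ orthogonal to both singular spaces of $\mathcal W^*_{(k)}$, and $\Delta_k'=\Delta_{(k)}-\Delta_k''$.

For some $\pi$, the projection $\mathcal R$ of $\mathcal W^*=\pi\mathcal W_\circ$ onto the row space of $\mathfrak X$ satisfies $\mathbb E\|\mathcal R\|^2\le M/N$. The tensor $\Delta=\mathcal W^*-\mathcal R$ lies in the kernel, and
$$\|\Delta_k''\|_{S_1}\le\sqrt n\|\mathcal R\|,\qquad\|\Delta_k'\|_{S_1}\ge\sqrt r-\sqrt n\|\mathcal R\|.$$
The assumption therefore fails whenever $n\|\mathcal R\|^2\le r/2$. Markov's inequality gives the claim.

(iii) The entries are observed with noise variance $\tau^2$. Put $a^2=1/(\alpha\sqrt N)\le1$. Compare the zero pair with the following mixture: $\mathcal W^*$ is constant with value $\alpha a\tau/2$, and each entry of $\mathcal V^*$ independently equals $-a\tau$ with probability $\alpha/2$ and is zero otherwise.

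An entry $X$ of $\mathcal T^*/\tau$ has mean zero, $|X|\le1$ and $\mathbb EX^2\le\alpha a^2/2$. With $X'$ an independent copy, the chi-square divergence between the two laws is
$$(\mathbb Ee^{XX'})^N-1\le e^{N(\mathbb EX^2)^2}-1\le e^{1/4}-1.$$
Their total variation distance is thus below $0.27$. By Chernoff's bound, $\mathcal V^*\in\mathbb S$ with probability tending to one. The two low-rank tensors are at squared distance $\alpha\sqrt N\tau^2/4$, and Le Cam's two-point argument gives the claim. ∎
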